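\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\gen}{\mathrm{gen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Moments of the Generalization Error that Mutual Information Controls: A Characterization for Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a bounded loss and $n$ i.i.d. examples, the second moment of the generalization error is $O((1+I)/n)$, where $I$ is the mutual information between the hypothesis and the training set. We determine when this bound extends to higher moments. For losses in $[0,1]$ and $m>2$, the $m$-th absolute moment is $O((1+I)n^{-m/2})$ for all distributions and algorithms if and only if the fat-shattering dimension of the loss class is $O(\eps^{-2m/(m-2)})$. If this condition fails, then under a single fixed distribution no positive information budget guarantees the rate $n^{-m/2}$. The proof rests on a two-sided estimate of the worst-case moment that holds for every bounded loss, distribution and budget. For Lipschitz regression with absolute loss in dimension $d\geq3$, the controlled moments are exactly those of order $m\leq 2d/(d-2)$, and we find the worst-case rate of the others. We also give corresponding upper and lower high-probability bounds.
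\end{abstract}

\section{Introduction}

An algorithm that extracts little information from its training set cannot overfit by much on average. Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} made this precise in terms of the mutual information $I(W;S)$ between the hypothesis $W$ and a training set $S$ of size $n$. Aminian, Toni and Rodrigues~\cite{aminian} proposed to study all the moments of the generalization error. For $\sigma$-subgaussian losses they bounded the $m$-th moment at the rate $n^{-m/2}$ using the power and chi-square informations. With the mutual information, which can be finite when those measures are infinite, they obtained
\begin{equation}\label{eq:source}
\E[\gen^2]\leq\frac{\sigma^2}{n}\bigl(16\,I(W;S)+9\bigr),
\end{equation}
and they noted that the argument does not seem to reach higher orders. This paper determines how far \eqref{eq:source} extends.

Related work falls into two groups. The first places no restriction on the hypothesis class. The constants in \eqref{eq:source} were improved in~\cite{blackbox}. For losses in $[0,1]$, every higher moment is at most the second one~\cite{formal}, which gives the rate $1/n$. Bassily \textit{et al.}~\cite{bassily} constructed a learner with bounded mutual information that overfits by a constant with probability $1/n$, so this rate cannot be improved in general. Sharper tail bounds use other information measures or the law of the information density~\cite{esposito,hellstrom,liufan}.

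The second group combines information with the geometry of the class through chaining~\cite{audibert,asadi}. The closest result is due to Liu~\cite[Theorem~2]{liu}. It bounds the mean of a subgaussian process at a data-dependent index by a rate-distortion integral truncated at the mutual information, and it is sharp up to a constant for Gaussian processes. That result concerns the first moment. We know of no earlier characterization of the classes for which mutual information controls a given higher moment.

One might expect the rate $n^{-m/2}$ for some $m>2$ to require uniform convergence at the rate $n^{-1/2}$. We show that it does not, and that each order $m$ has its own threshold on the size of the class. For losses in $[0,1]$ we prove the following.
\begin{enumerate}
\item For every distribution and information budget, we determine the worst-case $L^m$ norm of the generalization error, up to a factor $8$ and an additive term $O(\sqrt{m/n})$ (Theorem~\ref{thm:instance}).
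\item For $m>2$, the analogue of \eqref{eq:source} holds for all distributions and algorithms exactly when the fat-shattering dimension is $O(\eps^{-2m/(m-2)})$. There is no logarithmic gap and no regularity assumption. A version with matching bounds holds at each sample size (Theorems~\ref{thm:fat} and~\ref{thm:iff}).
\item When the fat-shattering dimension has order $\eps^{-p}$ with $p>2$, we find the worst-case order of every moment for budgets between $1$ and $n$. We also show that the optimal dependence on the confidence parameter is $\delta^{-(1/2-1/p)}$, as long as the budget lies between $1$ and $\delta n$ (Corollaries~\ref{cor:rates} and~\ref{cor:tail}).
\item We compute the critical order for H\"older regression, and for classification by convex sets with uniform inputs.
\end{enumerate}

Three ingredients come from earlier work. The lower bounds use the idea of overfitting on a rare event, as in~\cite{bassily}. The upper bounds replace the hypothesis by a list of independent copies, as in channel simulation~\cite{harsha}. The absence of logarithmic factors relies on a theorem of Rudelson and Vershynin~\cite{rv}.

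Logarithms are natural unless a base is shown, and $\|X\|_m=(\E|X|^m)^{1/m}$. The order $m$ is real and $k$ is always a positive integer. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation}

The example space $\mathcal Z$ and the hypothesis class $\mathcal W$ are standard Borel spaces. The loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ is measurable; only Remark~\ref{rem:unbounded} allows an unbounded loss. The training set $S=(Z_1,\dots,Z_n)$ has law $\mu^{\otimes n}$, with $n\geq2$. A learning algorithm is a Markov kernel $P_{W|S}$. The population risk, the empirical risk and the generalization error are
\begin{gather*}
L_P(w,\mu)=\int\ell(w,z)\,\mu(dz),\quad
L_E(w,s)=\frac1n\sum_{i=1}^n\ell(w,z_i),\\
\gen(w,s)=L_P(w,\mu)-L_E(w,s).
\end{gather*}
We abbreviate $\gen(W,S)$ to $\gen$.

For a budget $b>0$, the best moment bound that follows from $I(W;S)\leq b$ is
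\begin{equation}
G_m(n,\mu,b)=\sup\bigl\{\|\gen\|_m:\ I(W;S)\leq b\bigr\},
\end{equation}
where the supremum is over learning algorithms. Its distribution-free version is $G_m(n,b)=\sup_\mu G_m(n,\mu,b)$. We compare these quantities with two measures of the size of the loss class $\{\ell(w,\cdot):w\in\mathcal W\}$.
\begin{itemize}
\item The largest expected deviation over $2^k$ hypotheses is
$$\Phi_{n,\mu}(k)=\sup_{T\subseteq\mathcal W,\ 1\leq|T|\leq2^k}\E\max_{w\in T}|\gen(w,S)|.$$
We omit the subscripts when they are clear.
\item A set $\{z_1,\dots,z_k\}$ is \textit{$\eps$-shattered} if there are levels $r_1,\dots,r_k$ with the following property. For each $A\subseteq\{1,\dots,k\}$ some $w_A\in\mathcal W$, called a witness, has $\ell(w_A,z_i)\geq r_i+\eps$ for $i\in A$ and $\ell(w_A,z_i)\leq r_i$ for $i\notin A$. The \textit{fat-shattering dimension} $v(\eps)$ is the supremum of the sizes of such sets~\cite{alon,rv}. It is nonincreasing and vanishes for $\eps>1$.
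\end{itemize}

\section{Characterizing Moments of Generalization Error}

We start with a fixed distribution. An algorithm with budget $b$ can afford to search among $2^k$ hypotheses with probability $b/k$. Our first result says that, for the best value of $k$, this is essentially the worst that any algorithm can do.

\begin{theorem}\label{thm:instance}
For any $\mu$, $m\geq1$ and $b>0$, let
$$\Psi=\sup_{k\geq b}\ \Bigl(\frac bk\Bigr)^{1/m}\Phi_{n,\mu}(k).$$
Then
\begin{equation}\label{eq:instance}
\Psi\leq G_m(n,\mu,b)\leq8\Psi+C\sqrt{m/n}.
\end{equation}
The algorithms that give the lower bound satisfy $I(W;S)\leq b$ under every data distribution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:instance}.
\end{proof}

The maximal inequality $\Phi(k)\leq C\sqrt{k/n}$ holds for every class. At $m=2$ the weight $k^{-1/m}$ exactly cancels its growth, which recovers the form of \eqref{eq:source}. For $m>2$ the growth of $\Phi$ matters.

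\begin{remark}\label{rem:unbounded}
The subgaussian assumption of~\cite{aminian} alone gives no finite bound for any $m>2$. Let $z=(z^{(w)})_{w\geq1}$ have i.i.d. standard normal coordinates and let $\ell(w,z)=|z^{(w)}|$, which is $1$-subgaussian. The first example alone shows that $\Phi(k)\geq c\sqrt k/n-1$. The proof of the lower bound in \eqref{eq:instance} does not use boundedness. Hence $G_m(n,\mu,b)=\infty$ for all $n$, $b>0$ and $m>2$.
\end{remark}

In the worst case over $\mu$, the supremum over $k$ has a combinatorial description. For $m>2$ define
\begin{equation}\label{eq:Gamma}
\Gamma_m(n)=\sup_{\eps:\,v(\eps)\geq2}\ \eps\,\min\{v(\eps),n\}^{\frac12-\frac1m},
\end{equation}
with $\sup\emptyset=0$.

\begin{theorem}\label{thm:fat}
Let $m>2$. Under any distribution, every algorithm with $I(W;S)<\infty$ satisfies
\begin{equation}\label{eq:fatupper}
\|\gen\|_m\leq\frac{C}{\sqrt n}\Bigl(\sqrt m+m\,\Gamma_m(n)\,I(W;S)^{1/m}\Bigr).
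\end{equation}
Conversely, for $0<b\leq1$,
\begin{equation}\label{eq:fatlower}
G_m(n,b)\geq\frac{\Gamma_m(n)\,b^{1/m}}{7\sqrt n}.
\end{equation}
Inequality \eqref{eq:fatupper} also holds with $I(W;S)$ replaced by the conditional mutual information of~\cite{steinke}, which is never larger.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fat}.
\end{proof}

Thus the coefficient of $I(W;S)$ in a bound on the $m$-th moment is governed by $\Gamma_m(n)^m n^{-m/2}$, for every class and every sample size. This leads to our main characterization.

\begin{theorem}\label{thm:iff}
For each $m>2$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{\eps>0}\eps^{2m/(m-2)}\,v(\eps)<\infty$.
\item[(b)] There is $K<\infty$ such that, for all $n$, all $\mu$ and all algorithms,
\begin{equation}\label{eq:linear}
\E|\gen|^m\leq K\,\frac{1+I(W;S)}{n^{m/2}}.
\end{equation}
\item[(c)] For each $\mu$ there is a budget $b>0$ such that
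\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\sqrt n\,G_m(n,\mu,b)<\infty.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

Condition (c) asks for very little. When (a) fails, the bound \eqref{eq:linear} cannot be repaired by replacing $1+I(W;S)$ with a faster growing nondecreasing function, by letting that function depend on $\mu$, or by passing to a subsequence of sample sizes.

The proof of \eqref{eq:fatlower} uses an algorithm that tosses a coin to decide whether to overfit. The same behaviour arises from penalized empirical risk minimization. It also shows in the signed odd moments, which are the ones considered in~\cite{aminian}.

\begin{proposition}\label{prop:erm}
For each $m>2$ and $n$, there are a distribution and an algorithm with $I(W;S)\leq H(W)\leq1$ and
$$\sqrt n\,\|\gen\|_m\geq\Gamma_m(n)/10-C\sqrt m.$$
The algorithm minimizes the empirical risk plus a sample-independent penalty over a finite subset of $\mathcal W$, and it uses randomness only to break ties. If $m$ is an odd integer, then also
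$$n^{m/2}\,\E[\gen^m]\geq(\Gamma_m(n)/20)^m-(C\sqrt m)^m.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:erm}.
\end{proof}

The information terms in \eqref{eq:fatupper} and \eqref{eq:fatlower} differ by a factor of order $m$. The upper bound needs this factor.

\begin{proposition}\label{prop:m}
There is a loss with values in $[0,1]$ such that, for all $m>2$ and $n\geq4^{m+1}$, we have $\Gamma_m(n)\leq\sqrt6$ and $G_m(n,1)\geq m/(64\sqrt n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:m}.
\end{proof}

Say that the class has \textit{exponent} $p$ if $\eps^pv(\eps)$ stays between two positive constants as $\eps\to0$. For such classes we can also treat large budgets.

\begin{corollary}\label{cor:rates}
Let the class have exponent $p>2$, and put $m^*=2p/(p-2)$. For $1\leq b\leq n$,
\begin{equation}\label{eq:rates}
G_m(n,b)^m\asymp
\begin{cases}
b^{m/m^*}\,n^{-m/2},&1\leq m\leq m^*,\\
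b\,n^{-1-m/p},&m\geq m^*,
\end{cases}
\end{equation}
where the implied constants depend only on $m$ and the class.
\end{corollary}
\begin{proof}
Here $\sup_n\Gamma_{m^*}(n)<\infty$, and there is $a>0$ with $v(ak^{-1/p})\geq k$ for all $k$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} in Appendix~\ref{app:fat} therefore give
\begin{equation}\label{eq:Phirate}
\sup_\mu\Phi_{n,\mu}(k)\asymp\min\{k,n\}^{1/m^*}n^{-1/2}\quad(k\geq2),
\end{equation}
and the upper estimate also holds for $k=1$. Insert this in Theorem~\ref{thm:instance}. Up to a constant, the supremum is attained at $k=\max\{2,\lceil b\rceil\}$ when $m\leq m^*$, and at $k=n$ when $m\geq m^*$. In both cases it is at least of order $n^{-1/2}$, so it absorbs the additive term.
\end{proof}

For these classes the uniform deviation has worst-case order $n^{-1/p}$. Multiplying \eqref{eq:source} by its $(m-2)$-th power suggests the rate $n^{-1-(m-2)/p}$ at a fixed budget. The true rate in \eqref{eq:rates} is faster by a power of $n$ for every $m>2$.

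The same exponent appears under one fixed distribution. Let $M_\mu(\eps)$ and $N_\mu(\eps)$ be the packing and bracketing numbers of the loss class in $L^2(\mu)$.

\begin{proposition}\label{prop:fixed}
Fix $\mu$ and $m>2$, and let $p=2m/(m-2)$. If $\log N_\mu(\eps)=O(\eps^{-p})$, then \eqref{eq:linear} holds under $\mu$ for all $n$ and all algorithms, with some $K<\infty$. If \eqref{eq:weak} holds for some $b>0$, then $\log M_\mu(\eps)=O(\eps^{-p})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{From the Critical Moment to High Probability Bounds}

We turn to single-draw bounds, in which the probability is over both $S$ and $W$. For an unrestricted class, mutual information gives a deviation of order $\sqrt{(1+I(W;S))/(n\delta)}$ at confidence $1-\delta$~\cite{xu,bassily}. For a given class, the right quantity is $\Phi(k)$ with $k$ of order $I(W;S)/\delta$.

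\begin{theorem}\label{thm:tail}
Fix $\mu$, $b>0$ and $\delta\in(0,1/2]$. If $I(W;S)\leq b$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:tailupper}
|\gen|\leq\Phi\bigl(\max\{3,\lceil6b/\delta\rceil\}\bigr)+\sqrt{\frac{\log(4/\delta)}{2n}}.
\end{equation}
If $b\geq2\delta$, some algorithm with $I(W;S)\leq b$ satisfies, with probability greater than $\delta$,
\begin{equation}\label{eq:taillower}
|\gen|>\Phi\bigl(\lfloor b/(2\delta)\rfloor\bigr)-n^{-1/2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\begin{corollary}\label{cor:tail}
Let the class have exponent $p>2$. There is a constant $K$, depending only on the class, such that the following holds for $\delta\leq1/4$ and $1\leq b\leq\delta n$. Whenever $I(W;S)\leq b$,
$$\Prob\Bigl(\sqrt n\,|\gen|>K(b/\delta)^{\frac12-\frac1p}\Bigr)\leq\delta.$$
For some distribution and some algorithm with $I(W;S)\leq b$,
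$$\Prob\Bigl(\sqrt n\,|\gen|>K^{-1}(b/\delta)^{\frac12-\frac1p}-1\Bigr)>\delta.$$
\end{corollary}
\begin{proof}
Note that $1/m^*=1/2-1/p$. The first claim is Markov's inequality applied to \eqref{eq:rates} at $m=m^*$. The second follows from \eqref{eq:taillower} and \eqref{eq:Phirate}, because $k=\lfloor b/(2\delta)\rfloor$ satisfies $\max\{2,b/(4\delta)\}\leq k\leq n$.
\end{proof}

The single-draw bounds in~\cite{aminian} come from optimizing Markov's inequality over the order of the moment. Corollary~\ref{cor:tail} shows that, under a mutual information budget in this range, the same method gives the optimal power of $\delta$, with the order fixed at $m^*$.

\section{Examples}

\textit{H\"older regression.} Let $z=(x,y)\in[0,1]^d\times[0,1]$ and $\ell(w,z)=|w(x)-y|$. For $0<\alpha\leq1$, let $\mathcal W$ consist of the functions $w:[0,1]^d\to[0,1]$ with $|w(x)-w(x')|\leq\|x-x'\|_\infty^\alpha$.

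Distinct witnesses of an $\eps$-shattered set are $\eps$-separated in the supremum norm. The entropy of $\mathcal W$ in that norm is $O(\eps^{-d/\alpha})$~\cite[Theorem~2.7.1]{vw}, so $v(\eps)=O(\eps^{-d/\alpha})$. Conversely, any assignment of the values $0$ and $\eps\leq1$ to a grid of spacing $\eps^{1/\alpha}$ extends to a member of $\mathcal W$. Giving the grid points the label $0$ shows that $v(\eps)\geq\eps^{-d/\alpha}$.

The class therefore has exponent $d/\alpha$. If $d\leq2\alpha$, then \eqref{eq:linear} holds for every $m>2$. If $d>2\alpha$, it holds exactly for
$$m\leq\frac{2d}{d-2\alpha},$$
which coincides with the critical Sobolev exponent. Table~\ref{tab} lists the rates for Lipschitz functions. Mutual information controls the sixth moment up to dimension $3$, the fourth up to dimension $4$, and the third up to dimension $6$.

\begin{table}[t]
\caption{Lipschitz regression with $I(W;S)\leq1$. The worst-case $m$-th absolute moment has order $n^{-\zeta}$, where $\zeta=\min\{m/2,\,1+m/d\}$. Bold entries have $\zeta=m/2$.}
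\label{tab}
\centering
\begin{tabular}{c|ccccc}
 & $m=2$ & $m=3$ & $m=4$ & $m=6$ & $m=8$\\\hline
$d=3$ & \textbf{1} & \textbf{3/2} & \textbf{2} & \textbf{3} & 11/3\\
$d=4$ & \textbf{1} & \textbf{3/2} & \textbf{2} & 5/2 & 3\\
$d=6$ & \textbf{1} & \textbf{3/2} & 5/3 & 2 & 7/3\\
$d=8$ & \textbf{1} & 11/8 & 3/2 & 7/4 & 2
\end{tabular}
\end{table}

\textit{Classification.} Suppose that the loss takes values in $\{0,1\}$ and that the loss class has VC dimension $V\geq2$. Then $v(\eps)=V$ for $\eps\leq1$. For $m>2$, Theorem~\ref{thm:fat} gives
$$G_m(n,1)^m\asymp\min\{V,n\}^{m/2-1}\,n^{-m/2},$$
with constants depending only on $m$. In the distribution-free setting, either all orders $m>2$ are controlled or none is.

A finite critical order returns when the distribution is fixed. Let the input be uniform on the unit ball of $\mathbb R^d$, with $d\geq4$, and let the binary label have any conditional law. Let $\mathcal W$ be the indicators of closed convex subsets of the ball, with the $0$--$1$ loss. Here $V=\infty$. The logarithms of the $L^1$ packing and bracketing numbers of these sets both have order $\eps^{-(d-1)/2}$~\cite[Section~8.4]{dudley}. Hence $\log M_\mu(\eps)$ and $\log N_\mu(\eps)$ both have order $\eps^{-(d-1)}$. By Proposition~\ref{prop:fixed}, \eqref{eq:linear} holds under $\mu$ exactly for $m\leq2(d-1)/(d-3)$.

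\section{Conclusion}

For bounded losses, the second moment bound of~\cite{aminian} extends to the order $m>2$ precisely when the fat-shattering dimension is $O(\eps^{-2m/(m-2)})$. For classes with exponent $p>2$, the worst algorithms below the critical order use their budget on every run. Above it, they spend the budget on rare runs that attain the full uniform deviation. Under a fixed distribution, Theorem~\ref{thm:instance} gives an exact criterion in terms of finite subclasses. We have reduced it to an entropy condition only when the packing and bracketing entropies have the same order.

\appendices

\section{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

\textit{Lower bound.} Fix $k\geq b$, a set $T$ with $1\leq|T|\leq2^k$, and $w_0\in T$. Let $B$ be a Bernoulli variable with mean $\rho=b/k$, independent of $S$. If $B=1$, output a maximizer over $T$ of $|L_P(w,\mu)-L_E(w,S)|$. Otherwise output $w_0$. Whatever the law of $S$, this fixed kernel satisfies
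\begin{equation}\label{eq:coin}
I(W;S)\leq I(W;S\mid B)\leq\rho k\log2\leq b.
\end{equation}
Under $\mu$, Jensen's inequality gives
$$\E|\gen|^m\geq\rho\,\Bigl(\E\max_{w\in T}|\gen(w,S)|\Bigr)^m.$$
Take the supremum over $T$ and $k$.

\textit{Upper bound.} Suppose that $I(W;S)\leq b$. Then the density $L=dP_{W,S}/d(P_W\otimes P_S)$ exists. Put $J=\log_2L(W,S)$. The function $f(x)=x\log x-x+1$ is nonnegative, and $\E_{P_W\otimes P_S}f(L)=I(W;S)$. For $x\geq8$ we have $f(x)\geq(\log2-\frac13)x\log_2x\geq\frac13x\log_2x$. Hence, under the joint law,
\begin{equation}\label{eq:J}
\E\bigl[J\,\one\{J>3\}\bigr]\leq3b.
\end{equation}

\begin{lemma}\label{lem:list}
For all $k$ and $x>0$,
$$\Prob\bigl(|\gen|>\Phi(k)+x,\ J\leq k\bigr)\leq2e^{-2nx^2}.$$
\end{lemma}
\begin{proof}
Let $N=2^k$ and
$$q(s)=P_W\{w:|\gen(w,s)|>\Phi(k)+x\}.$$
Given $S=s$, the hypothesis has density $L(\cdot,s)$ with respect to $P_W$, and this density is at most $N$ on $\{J\leq k\}$. The conditional probability of the event in the lemma is therefore at most
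$$\min\{1,Nq(s)\}\leq2\bigl(1-e^{-Nq(s)}\bigr)\leq2\bigl(1-(1-q(s))^N\bigr).$$
Let $W'_1,\dots,W'_N$ be i.i.d. with law $P_W$ and independent of $S$. The average of the right side over $s$ equals
$$2\,\Prob\Bigl(\max_{i\leq N}|\gen(W'_i,S)|>\Phi(k)+x\Bigr).$$
Given $W'_1,\dots,W'_N$, the maximum has mean at most $\Phi(k)$. It changes by at most $1/n$ when one example changes. McDiarmid's inequality proves the claim.
\end{proof}

Let $k_0=\max\{3,\lceil b\rceil\}$ and $k_j=2^jk_0$. Define the events $A_0=\{J\leq k_0\}$ and $A_j=\{k_{j-1}<J\leq k_j\}$ for $j\geq1$. By \eqref{eq:J},
\begin{equation}\label{eq:levels}
\sum_{j\geq1}k_j\,\Prob(A_j)\leq6b.
\end{equation}
In particular $\Prob(A_j)\leq6\cdot2^{-j}$ for all $j\geq0$.

Define $R=(|\gen|-\Phi(k_j))_+$ on $A_j$. Lemma~\ref{lem:list} and the inequality $\min\{u,u'\}\leq\sqrt{uu'}$ give
$$\Prob(R>x)\leq\sum_{j\geq0}\min\{2e^{-2nx^2},6\cdot2^{-j}\}\leq12e^{-nx^2}.$$
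Thus $\|R\|_m\leq C\sqrt{m/n}$. Moreover,
$$|\gen|\leq R+\Phi(k_0)+\sum_{j\geq1}\Phi(k_j)\one_{A_j}.$$
Since $\Phi(k_j)^m\leq(k_j/b)\Psi^m$, inequality \eqref{eq:levels} shows that the last sum has $L^m$ norm at most $6^{1/m}\Psi\leq6\Psi$.

It remains to bound $\Phi(k_0)$. If $b>3$, then $b\leq k_0\leq2b$, so $\Phi(k_0)\leq2\Psi$. If $b\leq3$, then $\Phi(k_0)=\Phi(3)\leq4/\sqrt n$, because $\E|\gen(w,S)|\leq1/(2\sqrt n)$ for each fixed $w$. The triangle inequality now gives \eqref{eq:instance}.

\section{Proof of Theorem~\ref{thm:fat}}\label{app:fat}

We use the following result~\cite[Theorem~1.2]{rv}. For a class $F$ of real functions, let $v(F,\eps)$ be its fat-shattering dimension. Let $D(F,\eps)$ be the supremum, over finitely supported probability measures $\nu$, of the logarithm of its $\eps$-packing number in $L^2(\nu)$. Then
\begin{equation}\label{eq:rv}
\int_0^\infty\sqrt{D(F,\eps)}\,d\eps\leq C\int_0^\infty\sqrt{v(F,\eps)}\,d\eps.
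\end{equation}

\begin{lemma}\label{lem:upper}
Let $m>2$, $1\leq|T|\leq2^k$ and $z_1,\dots,z_n\in\mathcal Z$. For independent uniform signs $\xi_i$,
\begin{multline}\label{eq:rad}
\E\max_{w\in T}\Bigl|\frac1n\sum_{i=1}^n\xi_i\ell(w,z_i)\Bigr|\\
\leq\frac C{\sqrt n}\Bigl(1+m\,\Gamma_m(n)\min\{k,n\}^{1/m}\Bigr).
\end{multline}
A bound of the same form holds for $\Phi_{n,\mu}(k)$ under every $\mu$.
\end{lemma}
\begin{proof}
Put $h=\min\{k,n\}$, $\Gamma=\Gamma_m(n)$ and $p=2m/(m-2)$. Let $F$ consist of the functions $\ell(w,\cdot)$, $w\in T$, restricted to $\{z_1,\dots,z_n\}$. It has at most $2^k$ members, defined on at most $n$ points. Hence $v(F,\eps)\leq\min\{h,v(\eps)\}$.

A single function contributes at most $n^{-1/2}$ to the left side of \eqref{eq:rad}. Dudley's entropy bound for the differences from that function, followed by \eqref{eq:rv}, bounds the left side by
$$\frac C{\sqrt n}\Bigl(1+\int_0^1\sqrt{\min\{h,v(\eps)\}}\,d\eps\Bigr).$$
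The values of $\eps$ with $v(\eps)\leq1$ contribute at most $1$ to the integral. For the other values, \eqref{eq:Gamma} gives $\min\{v(\eps),n\}\leq(\Gamma/\eps)^p$. Splitting at $\eps=\Gamma h^{-1/p}$, we find
\begin{align*}
\int_0^\infty\sqrt{\min\{h,(\Gamma/\eps)^p\}}\,d\eps
&=\frac p{p-2}\,\Gamma h^{\frac12-\frac1p}\\
&=\frac m2\,\Gamma h^{1/m}.
\end{align*}
This proves \eqref{eq:rad}. The bound on $\Phi$ follows by symmetrization.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\{z_1,\dots,z_k\}$ be $\eps$-shattered, with $2\leq k\leq n$, and let $T$ be a set of $2^k$ witnesses. Under the uniform distribution on these points,
$$\E\max_{w\in T}\gen(w,S)\geq\frac\eps7\sqrt{\frac kn}.$$
\end{lemma}
\begin{proof}
Let $N_i$ count the occurrences of $z_i$ in $S$, and put $Y_i=n/k-N_i$. Then $n\,\gen(w,S)=\sum_iY_i\ell(w,z_i)$. For $A=\{i:Y_i>0\}$,
$$n\,\gen(w_A,S)\geq\sum_iY_ir_i+\eps\sum_i(Y_i)_+.$$
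The right side has mean $\eps k\,\E|Y_1|/2$.

The variance $u$ of $Y_1$ satisfies $u\geq n/(2k)\geq1/2$, so $\E Y_1^4\leq3u^2+u\leq5u^2$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E|Y_1|\geq\frac{(\E Y_1^2)^{3/2}}{(\E Y_1^4)^{1/2}}\geq\sqrt{\frac n{10k}}.
\end{equation}
The claim follows because $2\sqrt{10}<7$.
\end{proof}

By Lemma~\ref{lem:upper}, the quantity $\Psi$ in Theorem~\ref{thm:instance} is at most $Cn^{-1/2}(1+m\Gamma_m(n)b^{1/m})$. Letting $b$ decrease to $I(W;S)$ proves \eqref{eq:fatupper}.

For \eqref{eq:fatlower}, take any $\eps$ with $v(\eps)\geq2$, and let $k=\min\{v(\eps),n\}$. Then $k\geq b$. Theorem~\ref{thm:instance} and Lemma~\ref{lem:lower} give
$$G_m(n,b)\geq\frac{b^{1/m}\,\eps\,k^{1/2-1/m}}{7\sqrt n}.$$
Take the supremum over $\eps$.

Finally, consider the setting of~\cite{steinke}. An array $\tilde Z$ holds $n$ pairs of i.i.d. examples, and independent uniform signs $U=(U_1,\dots,U_n)$ select one member of each pair for $S$. The conditional mutual information satisfies
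$$I(W;U\mid\tilde Z)\leq I(W;U,\tilde Z)=I(W;S).$$
Let $X(w,U)$ be the average loss of $w$ on the unselected examples minus its average loss on the selected ones.

Condition on $\tilde Z=\tilde z$. For each $w$, the variable $X(w,U)/2$ is a function of independent coordinates, with differences at most $1/n$ and absolute mean at most $1/(2\sqrt n)$. These are the only properties of $\gen(w,S)$ used in the upper bound of Appendix~\ref{app:instance}. Also, $X(w,U)$ is a difference of two sums of the kind bounded in \eqref{eq:rad}. The proof of \eqref{eq:fatupper} therefore bounds the conditional $m$-th absolute moment of $X(W,U)$ by
$$\Bigl(\frac C{\sqrt n}\Bigr)^m\Bigl(m^{m/2}+(m\Gamma_m(n))^m\,I(W;U\mid\tilde Z=\tilde z)\Bigr).$$
Average over $\tilde z$. The unselected examples are i.i.d. and independent of $(W,S)$, so $\gen=\E[X(W,U)\mid W,S]$. Jensen's inequality completes the proof.

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

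Let $p=2m/(m-2)$. Condition (a) gives $\sup_n\Gamma_m(n)<\infty$, so (b) follows from \eqref{eq:fatupper}. Clearly (b) implies (c).

Suppose that (a) fails. For each $j\geq1$ choose $\eps_j\leq1$ and a finite $\eps_j$-shattered set, of size $k_j$, with $\eps_jk_j^{1/p}\geq2^j$. In particular $k_j\geq4^j$. Let $\nu_j$ be uniform on this set, let $T_j$ be a set of witnesses, and put
$$\mu=\sum_{j\geq1}2^{-j}\nu_j.$$
We show that \eqref{eq:weak} fails under $\mu$ for every $b>0$.

Fix $j$ and write $\mu=a\nu_j+(1-a)\nu'$ with $a=2^{-j}$. Generate $Z_i$ by drawing a Bernoulli variable $B_i$ of mean $a$, and then sampling from $\nu_j$ if $B_i=1$ and from $\nu'$ otherwise. Let $N=\sum_iB_i$, and let $\hat w\in T_j$ maximize
$$Y(w)=\sum_{i:B_i=1}\bigl(L_P(w,\nu_j)-\ell(w,Z_i)\bigr).$$
Given $(B_i)$, the mean of $Y(\hat w)$ is nonnegative. When $N\geq k_j$, it is at least $\eps_j\sqrt{k_jN}/7$ by Lemma~\ref{lem:lower}.

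Given $(B_i)$ and the examples with $B_i=1$, the mean of $n\,\gen(\hat w,S)$ equals
$$Y(\hat w)+(na-N)\bigl(L_P(\hat w,\nu_j)-L_P(\hat w,\nu')\bigr),$$
which is at least $Y(\hat w)-|N-na|$. Consequently,
$$n\,\Phi_{n,\mu}(k_j)\geq\frac{\eps_j}7\,\E\Bigl[\sqrt{k_jN}\,\one\{N\geq k_j\}\Bigr]-\sqrt{na}.$$
Since $N/n\to a$ almost surely,
$$\liminf_{n\to\infty}\sqrt n\,\Phi_{n,\mu}(k_j)\geq2^{-j/2}\Bigl(\frac{\eps_j\sqrt{k_j}}7-1\Bigr).$$
For every $j$ with $k_j\geq b$, Theorem~\ref{thm:instance} now gives
$$\liminf_{n\to\infty}\sqrt n\,G_m(n,\mu,b)\geq b^{1/m}\,2^{-j/2}\Bigl(\frac{2^j}7-1\Bigr).$$
The right side tends to infinity with $j$, so (c) fails.

\section{Proof of Proposition~\ref{prop:erm}}\label{app:erm}

For each fixed $w$, Hoeffding's inequality gives $\|\gen(w,S)\|_m\leq C\sqrt{m/n}$. If $\Gamma_m(n)=0$, a constant algorithm therefore suffices.

Otherwise, since $7\sqrt2<10$, we can choose $\eps$ such that $k=\min\{v(\eps),n\}\geq2$ and
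$$\eps k^{1/2-1/m}/(7\sqrt2)\geq\Gamma_m(n)/10.$$
Take the distribution $\mu$ and the set $T$ of Lemma~\ref{lem:lower}, and fix $w_0\in T$. Put
$$g_0=\gen(w_0,S),\qquad M=\max_{w\in T}\gen(w,S)-g_0.$$
Then $M\geq0$ and $\E M\geq\eps\sqrt{k/n}/7$.

Let $\rho=1/(2k)$, and choose $\tau\geq0$ with $\Prob(M>\tau)\leq\rho\leq\Prob(M\geq\tau)$. By randomizing on $\{M=\tau\}$, define an event $A$ of probability $\rho$ with $\{M>\tau\}\subseteq A\subseteq\{M\geq\tau\}$. Output a maximizer of $\gen(\cdot,S)$ over $T$ on $A$, and output $w_0$ otherwise. In both cases the output minimizes, over $T$,
$$L_E(w,S)-L_P(w,\mu)+\tau\one\{w\neq w_0\}.$$
Since $\rho\leq1/4$, we have
$$H(W)\leq H(\one_A)+\rho k\log2\leq0.57+0.35<1.$$

Now $\gen=g_0+M\one_A$ and $\E[M\mid A]\geq\E M$. Hence
$$\|M\one_A\|_m\geq\rho^{1/m}\,\E M\geq\frac{\Gamma_m(n)}{10\sqrt n}.$$
The first claim follows from the triangle inequality. For odd $m$, we have $(x+y)^m-x^m\geq2(y/2)^m$ for all real $x$ and all $y\geq0$. Taking $x=g_0$ and $y=M\one_A$ gives the second claim.

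\section{Proof of Proposition~\ref{prop:m}}\label{app:m}

An example is a sequence $z=(x_j,y_j)_{j\geq1}$ with $x_j\in\{1,\dots,4^j\}$ and $y_j\in\{-1,1\}$. A hypothesis is a sequence of maps $w_j:\{1,\dots,4^j\}\to\{-1,1\}$. Let
$$\ell(w,z)=\frac12+\frac12\sum_{j\geq1}2^{-j}y_jw_j(x_j).$$

Given $\eps\leq1$, let $r$ be the least integer with $2^{-r}<\eps$. The losses of two hypotheses with the same first $r$ maps differ by at most $2^{-r}$. Distinct witnesses of an $\eps$-shattered set must therefore differ in their first $r$ maps. This gives $v(\eps)\leq\sum_{j\leq r}4^j\leq6/\eps^2$, so $\Gamma_m(n)\leq\sqrt6$.

Let $\mu$ make all coordinates independent and uniform. Put $t=\lceil m\rceil$, so that $n\geq4^t$. Let $T$ contain the hypotheses with $w_j\equiv1$ for $j>t$. Then $|T|\leq2^k$ for $k=4^{t+1}$.

For $j\leq t$, let $\eta_{j,x}$ be the sum of the $y_j$ over the training examples with $x_j=x$. It has mean zero, variance $u=n4^{-j}\geq1$, and fourth moment at most $3u^2+u\leq4u^2$. As in \eqref{eq:holder}, $\E|\eta_{j,x}|\geq\sqrt u/2$. The levels $j>t$ contribute the same mean-zero term for all $w\in T$. Hence
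$$\E\max_{w\in T}\gen(w,S)=\frac1{2n}\sum_{j\leq t}2^{-j}\sum_{x}\E|\eta_{j,x}|\geq\frac t{4\sqrt n}.$$
Finally $k^{1/m}\leq16$, because $t+1\leq m+2\leq2m$. Theorem~\ref{thm:instance} gives $G_m(n,1)\geq m/(64\sqrt n)$.

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

For a class of $[0,1]$-valued functions with $L^2(\mu)$ bracketing numbers $N(\eps)$, the expected uniform deviation is at most
$$Cn^{-1/2}\int_0^1\sqrt{1+\log N(\eps)}\,d\eps,$$
by~\cite[Theorem~2.14.2]{vw}. A subclass with at most $2^k$ members has $N(\eps)\leq\min\{2^k,N_\mu(\eps)\}$. If $\log N_\mu(\eps)=O(\eps^{-p})$, the integral computed in Lemma~\ref{lem:upper} gives $\Phi(k)=O(k^{1/m}n^{-1/2})$, uniformly in $k$ and $n$. Theorem~\ref{thm:instance} then yields \eqref{eq:linear}.

Conversely, suppose that the lower limit in \eqref{eq:weak} equals $K<\infty$. Let $\eps\leq1$, and let $T$ be a nonempty finite set of hypotheses whose losses are $\eps$-separated in $L^2(\mu)$. At least $\eps|T|/3$ of them have population risks in a common interval of length $\eps/2$. Call this subset $T'$. Its centered losses are $\eps/2$-separated.

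Suppose that $k=\lfloor\log_2|T'|\rfloor$ is at least $\max\{1,b\}$, and keep $2^k$ members of $T'$. The multivariate central limit theorem, Fatou's lemma and Sudakov's inequality give
$$\liminf_{n\to\infty}\sqrt n\,\Phi_{n,\mu}(k)\geq c\,\eps\sqrt k.$$
By Theorem~\ref{thm:instance}, $K\geq c\,b^{1/m}\eps k^{1/p}$. In all cases, then, $\log|T'|=O(\eps^{-p})$, with a constant that depends only on $K$, $b$ and $m$. Since $\log|T|\leq\log|T'|+\log(3/\eps)$, we conclude that $\log M_\mu(\eps)=O(\eps^{-p})$.

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Let $k=\max\{3,\lceil6b/\delta\rceil\}$. By \eqref{eq:J}, $\Prob(J>k)\leq3b/k\leq\delta/2$. Lemma~\ref{lem:list} with $x=\sqrt{\log(4/\delta)/(2n)}$ bounds the remaining failure probability by $\delta/2$. This proves \eqref{eq:tailupper}.

For \eqref{eq:taillower}, let $k=\lfloor b/(2\delta)\rfloor$. Choose $T$ with $|T|\leq2^k$ such that $M=\max_{w\in T}|\gen(w,S)|$ has mean at least $\Phi(k)-1/(4\sqrt n)$. Use the algorithm of Appendix~\ref{app:instance} with $\rho=2\delta$. Since $\rho k\leq b$, inequality \eqref{eq:coin} still holds. McDiarmid's inequality gives
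$$\Prob\bigl(M\leq\Phi(k)-n^{-1/2}\bigr)\leq e^{-9/8}<1/2.$$
On the event $\{B=1\}$, which is independent of $S$, we have $|\gen|=M$. So \eqref{eq:taillower} holds with probability greater than $\rho/2=\delta$.

\end{document}
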